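# Polynomial and Minimax-Optimal Sample Complexity for Opponent Shaping

Claude

*Autonomous unpublished manuscript*

## Abstract

An opponent shaper chooses its policies so as to influence what other agents learn. Fung et al. (2024) gave the first sample complexity bounds for this task, with tabular Q-learners as opponents. Their bounds are exponential in the size of the Q-tables or in the horizon, and hold only up to a discretisation error. We remove this error and obtain bounds polynomial in the size of the inner game. With $n$ agents, $|S|$ states, $|A|$ actions each and observed opponent policies, we show that the minimax sample complexity is $\tilde\Theta\big(|S|^2|A|^n/(\varepsilon^2(1-\gamma)^3)\big)$. When only trajectories are observed, we prove a polynomial bound against Boltzmann Q-learners whose payoffs, learning rates, temperatures and initial tables are all unknown. That bound is exponential in the inverse temperature, and we show that no algorithm avoids this.

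## 1 Introduction

Agents that learn independently in a general-sum game can settle on poor outcomes. Opponent shaping [9] responds by treating the other agents' learning as something to control. Model-Free Opponent Shaping (M-FOS) [19] poses this as a *meta-game*. In each meta-step the shaper commits to a policy for an *inner game*, the inner game is played, and the opponents update. The meta-state contains either the agents' policy parameters (*Case I*) or the past trajectories (*Case II*).

Fung et al. [11] analyse both cases through R-FOS, which runs $R_{\text{MAX}}$ on a discretised meta-game. R-FOS learns each cell of the discretisation separately, and there are exponentially many cells. Their work leaves open whether this cost is inherent in shaping.

We study Inner-Model Opponent Shaping (IMOS), which estimates the inner game and the opponents' parameters and then plans in the exact meta-game. We keep the performance criterion of [11]. We drop its Lipschitz and density assumptions, and instead let the algorithm use the fact that the opponents are Q-learners.

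We make three contributions.

1. In Case I, IMOS is $\varepsilon$-optimal on all but $\tilde O\big(|S|^2|A|^n/(\varepsilon^2(1-\gamma)^3)\big)$ meta-steps, even against greedy opponents (Theorem 4.10).
2. In Case II, IMOS has polynomial sample complexity against Boltzmann opponents of bounded inverse temperature (Theorem 4.11). The main tool is a linearisation of the hidden Q-learning dynamics.
3. The Case I bound is optimal up to logarithms (Theorem 5.1). In Case II, greedy or nearly greedy opponents force exponential sample complexity (Theorem 5.2).

## 2 Related Work

**Opponent Shaping:** The closest work is [11], and we know of no later improvement of its bounds. Arslantas et al. [3] control softmax Q-learners by quantising their tables, assuming that the game and the learners are known. Huang et al. [12] study steering under model uncertainty, by a mediator who can add rewards.

**Learning Against Adaptive Opponents:** Nguyen-Tang and Arora [20] and Arora [2] bound policy regret against opponents with bounded or fading memory of the learner's policies. Their benchmark is the best fixed policy. A Q-learner reacts to realised trajectories and keeps unvisited entries indefinitely, and our benchmark is the best adaptive meta-policy. Chen et al. [7] learn a follower's hidden rewards from its quantal responses. That follower responds to an announced policy and has no learning state.

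**Sample Complexity in Structured MDPs:** It is well known that a large MDP is learnable if it is a known function of a small unknown model [5, 22]. When the opponents' updates are completely known, that principle already gives polynomial guarantees. What is new here is the tight rate and the treatment of hidden learners.

We borrow optimistic planning over confidence sets [13], likelihood confidence sets [18], and Hellinger-based horizon-free analysis [23]. Our linearisation is in the spirit of output injection in observer design [16]. Theorem 5.1 uses a waiting state as in [17] and paired perturbations as in reward-free lower bounds [15].

## 3 Background

### 3.1 Stochastic Game

The inner game has $n\ge2$ agents and a finite state set $S$. Each agent has the action set $A=\{0,\dots,|A|-1\}$, with $|A|\ge2$. Put $X=S\times A^n$ and $d=|X|=|S||A|^n$.

An episode lasts $H$ steps. Its first state is drawn from $T(\cdot\mid\varnothing)$, and later states are drawn from $T(\cdot\mid x)$ with $x\in X$. We call these $d+1$ distributions *rows*. As in [11], agent $j$ has a reward function $R^j:X\to[0,1/H]$ and the inner game is undiscounted. Agent 1 is the shaper.

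### 3.2 Naive Q-Learners

Opponent $j$ holds a table $Q^j\in\mathbb R^{S\times A}$ and draws its action at $s$ from a distribution $\sigma_j(Q^j(s,\cdot))$. Tables stay fixed during a *batch* of $K$ episodes, which has $L=KH$ steps.

Let $I$ be the set of steps of the batch at which $j$ played $b$ in state $s$. If $I\neq\emptyset$, then

$$Q^j(s,b)\leftarrow(1-\eta_j)Q^j(s,b)+\frac{\eta_j}{|I|}\sum_{u\in I}\Big[R^j(x_u)+\max_{b'}Q^j(s_u^+,b')\Big].\tag{1}$$

Here $\eta_j\in[0,1]$, $x_u$ is the state and joint action at step $u$, and $s_u^+$ is the next state. The maximum is omitted at an episode's last step. The right side uses the old table, and other entries are unchanged. If $K=1$ and states do not repeat within an episode, this is ordinary online Q-learning.

### 3.3 The Meta-Game

A meta-episode consists of $h$ meta-steps, after which the opponents' tables are reset. In each meta-step the shaper picks $\pi$ from a given set $\Pi$ of Markov policies $S\to\Delta(A)$, for example those induced by Q-tables. One batch is then played.

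The shaper sees the states, the joint actions and its own rewards. It does not see the opponents' rewards. Its meta-reward $r\in[0,1]$ is its average episode return, and meta-rewards are discounted by $\gamma<1$. Put $\Gamma=1/(1-\gamma)$.

The meta-state $\hat s$ records the position in the meta-episode, together with:

- **Case I:** the opponents' current tables. We omit the shaper's previous parameters, which affect nothing.
- **Case II:** the states and joint actions of the earlier batches of this meta-episode.

### 3.4 Sample Complexity and R-FOS

Let $V^*$ be the optimal value function of the meta-game. Let $\mathbb E_t$ denote expectation given everything up to the start of meta-step $t$. Let $V^{\mathcal A_t}(\hat s_t)$ be the algorithm's expected discounted reward, under $\mathbb E_t$, over the rest of the meta-episode. Meta-step $t$ is *$\varepsilon$-bad* if

$$V^*(\hat s_t)-V^{\mathcal A_t}(\hat s_t)>\varepsilon .$$

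Following [11, 21], the sample complexity is a bound on the number of bad meta-steps in an infinite run, valid with probability $1-\delta$.

With grid size $\lambda$, the R-FOS bounds are

$$\tilde O\Big(Z^2\big(2\sqrt{|S||A|}/\lambda+1\big)^{|S||A|}\,\Gamma^6/\varepsilon^3\Big),\tag{2}$$

where $Z=(2\sqrt{n|S||A|}/\lambda+1)^{n|S||A|}$ in Case I and $Z=(|S||A|)^{nHh}$ in Case II. They count steps whose loss exceeds $\varepsilon$ plus a discretisation error.

Our $\tilde O$ hides polylogarithmic factors in $d,L,\Gamma,1/\varepsilon,1/\delta$, and in Case II also in $h$ and the temperature parameter $\beta$ below. Note that $n\le\log_2d$.

### 3.5 Hellinger Distance

For finitely supported laws, put $\mathsf D(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}\in[0,1]$. We use the standard inequalities

$$\mathrm{TV}\le\sqrt{2\mathsf D},\qquad 2\mathsf D\le\mathrm{KL},\qquad \mathsf D(P,Q)\le2\mathsf D(P,P')+2\mathsf D(P',Q).$$

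We also need a truncated form of Hellinger subadditivity [10, 14].

**Lemma 3.1.** *Let $P$ and $Q$ be laws of a finite sequence of draws, specified by conditional kernels. Let $\mathsf D_u$ be the distance between the kernels for draw $u$ at the realised prefix. Then*

$$\mathsf D(P,Q)\le18\,\mathbb E_P\min\Big\{1,\sum_u\mathsf D_u\Big\}.$$

## 4 Sample Complexity Analysis with IMOS as Meta-Agent

The analysis has six steps. Proofs of the lemmas are in the appendix.

1. Describe the meta-game by a model with few parameters.
2. Build a confidence set of models.
3. Plan optimistically, in phases.
4. Bound the number of bad meta-steps in one phase.
5. Bound the number of phases.
6. Combine the two bounds.

### 4.1 Assumptions

**Assumption 4.1.** The opponents update by (1). The kernel $T$, all reward functions and all learning rates are unknown.

**Assumption 4.2 (Case I only).** The maps $\sigma_j$ are known, so the meta-state reveals the opponents' policies. These maps are otherwise arbitrary. The initial tables of successive meta-episodes may be any sequence chosen independently of the play.

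**Assumption 4.3 (Case II only).** We have $\sigma_j(v)=\operatorname{softmax}(\beta_jv)$, with unknown $\beta_j\in[0,\beta]$ and known $\beta\ge1$. Every meta-episode starts from the same unknown tables. Table entries stay in $[0,1]$.

Bounded entries are also needed for the grid in [11]. The condition is automatic if states record the inner step $u$ and the initial entries at step $u$ lie in $[0,(H-u+1)/H]$.

### 4.2 Step 1: Modelling the Meta-Game

A model $\theta$ specifies $T$, $R^1$ and parameters for each opponent. We write $\theta^*$ for the true model.

**Case I.** The parameters of opponent $j$ are $(\eta_j,R^j)$.

**Case II.** Update (1) commutes with scaling the rewards and the table by $\beta_j$. We therefore describe an opponent by

$$\vartheta=(\eta,\rho,q_1)\in\Theta=[0,1]\times[0,\beta]^X\times[0,\beta]^{S\times A},$$

with true value $\vartheta^*=(\eta_j,\beta_jR^j,\beta_jQ^j_1)$. Running (1) along a history $\hat s$, from $q_1$ and with rewards $\rho$, gives a table $q^\vartheta_{\hat s}$. In the *context* $c=(\hat s,s)$, the predicted action law is $\operatorname{softmax}(q^\vartheta_{\hat s}(s,\cdot))$.

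Write $q^*=q^{\vartheta^*}$ and $\operatorname{sp}(v)=\max v-\min v$. The error of $\vartheta$ in context $c$ is

$$e_c(\vartheta)=\operatorname{sp}\big(q^\vartheta_{\hat s}(s,\cdot)-q^*_{\hat s}(s,\cdot)\big).$$

In both cases, a meta-step is a sequence of draws: states, actions, the shaper's rewards and, in Case I, the new tables. The last two kinds are deterministic given the earlier draws. A model gives a kernel for each draw, and hence a law $P_\theta(\cdot\mid\hat s,\pi)$ for the whole meta-step.

Let $\Sigma_t(\theta)$ be the sum, over the realised draws of meta-step $t$, of the distance $\mathsf D$ between the kernels of $\theta$ and $\theta^*$.

### 4.3 Step 2: The Confidence Set

Fix $0<\varepsilon<\Gamma$, $0<\delta<1$ and an integer $J$, chosen in Step 6. Define

$$\iota=\lceil\ln(4J/\delta)\rceil,\qquad\Lambda=144(\iota+1),\qquad w_0=\frac{\varepsilon^2}{128\Gamma^3},\qquad m=LJ\lceil\Lambda/w_0\rceil,$$

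$$B_1=|S|\ln(m+1)+\ln\frac{4(d+1)m}{\delta}.$$

For Case II, also define

$$\bar N=mhd^{Lh},\qquad B_2=3d\ln(2+4h^2\beta^2\bar N)+\ln\frac{8n}\delta .$$

Keep the first $m$ draws from each row. Let $N(x)$ be the number kept so far from row $x$, and let $\hat T(\cdot\mid x)$ be their empirical law. In Case II, also keep each opponent's actions at the first $m$ visits to each context $c$, and let $N(c)$ count the visits kept so far.

The set $\mathcal C$ contains the models that pass all of the following tests.

- The model reproduces every observed reward of the shaper.
- $N(x)\,\mathsf D(T_\theta(\cdot\mid x),\hat T(\cdot\mid x))\le B_1$ for every sampled row.
- In Case I, the model reproduces every observed table update.
- In Case II, each opponent's $\vartheta$ has log-likelihood on the kept actions within $B_2+1$ of the maximum over $\Theta$. Moreover, $q^\vartheta_{\hat s}$ has entries in $[0,\beta]$ at every visited $\hat s$.

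**Lemma 4.4.** *There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, at all times, $\theta^*\in\mathcal C$ and every $\theta\in\mathcal C$ satisfies*

$$\mathsf D(T_\theta(\cdot\mid x),T(\cdot\mid x))\le\frac{8B_1}{1+N(x)}\quad\text{for every row }x.\tag{3}$$

*In Case II, each of its opponent parameters also satisfies*

$$\sum_cN(c)\,e_c(\vartheta)^2\le96|A|e^\beta B_2.\tag{4}$$

### 4.4 Step 3: The Optimistic Meta-Agent

**Algorithm 1 (IMOS).** Repeat the following *phase*. Phases may begin or end inside a meta-episode.

1. Compute $\mathcal C$ and freeze it for the phase. If it is empty, use the set of all models. Set $W=0$.
2. With $\bar V=0$ after position $h$, define by backward induction
$$\bar V(\hat s)=\sup_{\pi\in\Pi,\ \theta\in\mathcal C}\ \mathbb E_{P_\theta(\cdot\mid\hat s,\pi)}\big[r+\gamma\bar V(\hat s')\big].$$
For each $\hat s$, fix a pair $(\pi_{\hat s},\theta_{\hat s})$ within $\varepsilon/(4\Gamma)$ of the supremum.
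3. At meta-step $t$, with $\hat s=\hat s_t$, compute
$$w_t=\sup_{\theta\in\mathcal C}\mathsf D\big(P_\theta(\cdot\mid\hat s,\pi_{\hat s}),P_{\theta_{\hat s}}(\cdot\mid\hat s,\pi_{\hat s})\big)$$
and play $\pi_{\hat s}$. If $w_t>w_0$, call the step *unknown* and add $w_t$ to $W$.
4. If $W\ge\Lambda$, end the phase. Otherwise return to line 3.

The first $J$ phases contain at most $m/L$ unknown meta-steps.

### 4.5 Step 4: The Bound Within a Phase

**Lemma 4.5.** *Condition on the start of a phase with $\theta^*\in\mathcal C$. With probability at least $1-e^{-\iota}$, the phase has at most $\iota\lceil3(\Lambda+2)/w_0\rceil$ bad meta-steps, even if it never ends.*

Call a completed phase *informative* if one can choose $\theta_t\in\mathcal C$ for each of its unknown steps so that $\sum_t\Sigma_t(\theta_t)\ge1$.

**Lemma 4.6.** *Condition on the start of a phase. The probability that it ends without being informative is at most $e^{-\iota}$.*

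### 4.6 Step 5: The Bound on the Number of Phases

#### Case I

**Lemma 4.7.** *On $\mathcal E$, the number of informative phases among the first $J$ is at most*

$$F_{\rm I}(J)=d+n(d+1)+32B_1(d+1)\ln(1+m).$$

#### Case II

Here the tables are hidden and contain nested maxima of unknown quantities. The key observation is that an opponent *acts* at every state from which it bootstraps. Write

$$\max_bv(b)=v(0)+g(v).$$

The nonlinear part $g(v)$ depends only on differences of entries of $v$, and those differences determine, and are determined by, the opponent's action law.

Fix an opponent and one realised meta-episode, and index its tables by position $k$. Define $\tilde q^\vartheta_k$ by the same recursion and initial table as $q^\vartheta_k$, but with each bootstrap term replaced by

$$\tilde q^\vartheta_k(s^+,0)+g(q_k^*(s^+,\cdot)).$$

These auxiliary tables are used only in the analysis. With maxima taken over the states of batch $k$, put

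$$E_k(\vartheta)=\max_s\operatorname{sp}\big((q_k^\vartheta-q_k^*)(s,\cdot)\big),\qquad\tilde E_k(\vartheta)=\max_s\operatorname{sp}\big((\tilde q_k^\vartheta-q_k^*)(s,\cdot)\big).$$

**Lemma 4.8 (Linearisation).** *For every $\vartheta\in\Theta$ and $k\le h$,*

$$E_k\le2\sum_{i\le k}\tilde E_i,\qquad\tilde E_k\le2\sum_{i\le k}E_i.$$

*Moreover, the functions*

$$\vartheta\mapsto(\tilde q_k^\vartheta-q_k^*)(s,b)-(\tilde q_k^\vartheta-q_k^*)(s,b')\tag{5}$$

*are bounded in absolute value by $2h\beta$. Over all histories and all $k,s,b,b'$, they lie in one vector space of dimension at most $3hd$.*

**Lemma 4.9.** *Put $B=384h^2|A|e^\beta B_2$. On $\mathcal E$, the number of informative phases among the first $J$ is at most*

$$F_{\rm II}(J)=F_{\rm I}(J)+3n^2Lh^3d\,(B+1)\ln(1+12mh^3d\beta^2).$$

### 4.7 Step 6: Combining the Bounds

Let $F$ be $F_{\rm I}$ or $F_{\rm II}$, according to the case. IMOS uses the least positive integer $J$ with $F(J)<J$.

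#### Case I

**Theorem 4.10.** *Under Assumptions 4.1 and 4.2, with probability at least $1-\delta$, IMOS satisfies $V^*(\hat s_t)-V^{\mathcal A_t}(\hat s_t)\le\varepsilon$ on all but*

$$\tilde O\left(\frac{|S|^2|A|^n}{\varepsilon^2(1-\gamma)^3}\right)$$

*meta-steps. The bound is independent of $h$ and polylogarithmic in $KH$.*

#### Case II

**Theorem 4.11.** *Under Assumptions 4.1 and 4.3, with probability at least $1-\delta$, the same inequality holds on all but*

$$\tilde O\left(\frac{e^\beta\,|S|^2|A|^{2n+1}(KH)^2h^6}{\varepsilon^2(1-\gamma)^3}\right)$$

*meta-steps.*

*Proof of both theorems.* With probability at least $1-\delta/2-2Je^{-\iota}\ge1-\delta$, the event $\mathcal E$ holds and neither Lemma 4.5 nor Lemma 4.6 fails in any of the first $J$ phases. Every completed phase among them is then informative. Since $F(J)<J$, fewer than $J$ phases ever end. The number of bad steps is therefore at most

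$$J\iota\lceil3(\Lambda+2)/w_0\rceil=O(J\iota^2\Gamma^3/\varepsilon^2).$$

The function $F$ depends on $J$ only through a factor $O((1+\ln J)^2)$. Up to logarithms, $B_1$ is $O(|S|)$ and $B_2$ is $O(dLh)$. Hence $J=\tilde O(d|S|)$ in Case I, and $J=\tilde O(|A|e^\beta d^2L^2h^6)$ in Case II. ∎

## 5 Lower Bounds

In this section $\Pi$ contains all deterministic Markov policies. The algorithm may be randomised.

### 5.1 Case I

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $n,|A|\ge2$, $|S|\ge2|A|+48$, $\gamma\ge1/2$, $h\ge3\lceil\Gamma\rceil$ and $\varepsilon\le2^{-16}\Gamma$. For every algorithm there is a Case I instance, with $K=1$, $H\le|S|$, greedy opponents and i.i.d. initial tables, on which at least*

$$c\,\frac{|S|^2|A|^n}{\varepsilon^2(1-\gamma)^3}$$

*meta-steps are $\varepsilon$-bad with probability at least $1/256$.*

The construction uses an opponent's table as memory. The shaper must guess which of two similar rows produced the current state. The table records the result, which then affects the opponent's behaviour for the rest of the meta-episode.

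### 5.2 Case II

**Theorem 5.2.** *For every sufficiently large integer $M$ and every algorithm, there is an instance satisfying Assumptions 4.1 and 4.3, with $n=|A|=2$, $K=1$, $\beta=M$ and $|S|,H,h,\Gamma=\Theta(M)$, on which at least $\frac12\lfloor e^{M/40}\rfloor$ meta-steps are $\frac14$-bad with probability at least $1/2$. The same holds if the Boltzmann opponent is replaced by a greedy one.*

## 6 Discussion

In Case I, Theorems 4.10 and 5.1 determine the minimax rate up to logarithms, for $\delta<1/256$ and the parameter range of Theorem 5.1. The exponential dependence on $|S||A|$ in (2) disappears, and $\Gamma^6/\varepsilon^3$ becomes $\Gamma^3/\varepsilon^2$. The remaining factor $|A|^n$ is necessary.

In Case II, consider Matching Pennies with rescaled payoffs and $K=H=1$. Bound (2) grows like $16^h$. Against a Boltzmann opponent of fixed temperature, Theorem 4.11 grows like $h^6$ up to logarithms. Theorems 4.10 and 5.2 also separate the two cases: seeing a greedy opponent's table can reduce the sample complexity from exponential to polynomial.

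There are three limitations. IMOS uses the form of update (1), whereas R-FOS treats the meta-game as a black box. Our bounds concern samples, and the planning step is not claimed to be computationally efficient. Finally, we do not claim that the exponents in Theorem 4.11 are optimal.

## 7 Conclusion

Shaping tabular Q-learners does not require learning the meta-game cell by cell. With observed policies, the cost is governed by the number of entries of the inner transition kernel, and our bound is tight. With trajectories alone, the cost is polynomial at any fixed temperature and can be exponential against a greedy opponent. Hidden random initial tables and meta-self-play remain open.

# Appendix

We use Hoeffding's lemma and inequality and Pinsker's inequality [6]. We also use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $a$ with probability at most $1/a$.

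## A Hellinger Subadditivity

*Proof of Lemma 3.1.* Suppose there are $k$ draws, and work under $P$. Let $Z_u$ be the square root of the likelihood ratio $Q/P$ of the first $u$ draws. Then $Z_u$ has conditional mean $Z_{u-1}(1-\mathsf D_u)$, the process $Z_u^2$ is a supermartingale, and $\mathsf D(P,Q)=1-\mathbb EZ_k$.

Put $\mu=\mathbb E\min\{1,\sum_u\mathsf D_u\}$. Let $\tau$ be the first $u$ at which $Z_u>3$, or $\sum_{v\le u}\mathsf D_v\ge1$, or $u=k$. Since each $\mathsf D_u\le1$,

$$1-\mathbb EZ_\tau=\mathbb E\sum_{u\le\tau}Z_{u-1}\mathsf D_u\le3\,\mathbb E\min\Big\{2,\sum_u\mathsf D_u\Big\}\le6\mu.$$

Thus $\mathbb E(Z_\tau-1)^2\le2-2\mathbb EZ_\tau\le12\mu$. As $z\le\frac34(z-1)^2$ for $z>3$, we get $\mathbb E[Z_\tau;Z_\tau>3]\le9\mu$. Also,

$$\mathbb E[Z_\tau;\tau<k,\ Z_\tau\le3]\le3\Pr\Big(\sum_u\mathsf D_u\ge1\Big)\le3\mu.$$

Therefore $\mathbb EZ_k\ge\mathbb E[Z_\tau;\tau=k]\ge1-18\mu$. ∎

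## B Step 2: The Confidence Set

*Proof of Lemma 4.4.* The true model always passes the tests on rewards, table updates and table ranges.

**Rows.** The empirical law $\hat P$ of $N$ independent draws from a law $P$ on $S$ satisfies

$$\Pr\big(N\,\mathrm{KL}(\hat P\|P)>a\big)\le(N+1)^{|S|}e^{-a}$$

[8, Theorem 11.2.1]. A union bound over rows and over $N\le m$ shows that $T$ always passes its test, except with probability $\delta/4$. Any other passing row is then within $\min\{1,4B_1/N(x)\}$ of the true row. This implies (3).

**Likelihoods.** Fix an opponent. There are at most $hd^{Lh}$ contexts, so at most $\bar N$ of its actions are ever kept.

At position $k$ we have $0\le q^\vartheta_k\le k\beta$. If $\|\vartheta-\vartheta'\|_\infty\le\nu$, each update increases $\|q^\vartheta-q^{\vartheta'}\|_\infty$ by at most $\nu(1+h\beta)$. This distance therefore never exceeds $2h^2\beta\nu$, and log-probabilities of actions differ by at most $4h^2\beta\nu$.

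Take $\nu=1/(4h^2\beta\bar N)$ and a $\nu$-net of $\Theta$ with at most $(2+\beta/\nu)^{3d}$ points. Let $\ell$ be the log-likelihood of the kept actions. Let $\mathsf S(\vartheta)$ be the sum, over those actions, of $\mathsf D$ between the predicted and true action laws.

Whether an action is kept is decided before it is drawn. So for each net point $\vartheta'$, both

$$e^{\ell(\vartheta')-\ell(\vartheta^*)}\qquad\text{and}\qquad e^{(\ell(\vartheta')-\ell(\vartheta^*))/2+\mathsf S(\vartheta')}$$

are supermartingales. By Ville's inequality, except with probability $\delta/4$, they stay below $e^{B_2}$ for all opponents and net points.

Moving from any $\vartheta$ to its net point $\vartheta'$ changes $\ell$ by at most 1. Thus $\max\ell\le\ell(\vartheta^*)+B_2+1$, and $\vartheta^*$ passes.

If $\vartheta$ passes, then $\ell(\vartheta')\ge\ell(\vartheta^*)-B_2-2$, so $\mathsf S(\vartheta')\le\frac32B_2+1$. The action laws of $\vartheta$ and $\vartheta'$ are within $1/(2\bar N)$ in $\mathsf D$. Hence $\mathsf S(\vartheta)\le3B_2+3\le6B_2$.

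**From action laws to tables.** For $p=\operatorname{softmax}(v)$ and $p'=\operatorname{softmax}(v')$, we claim

$$\frac{\operatorname{sp}(v-v')^2}{16|A|e^\beta}\le\mathsf D(p,p')\le\frac{\operatorname{sp}(v-v')^2}{16},\tag{6}$$

where the left inequality requires $v,v'\in[0,\beta]^A$.

The right inequality holds because Hoeffding's lemma gives $\mathrm{KL}(p\|p')\le\operatorname{sp}(v-v')^2/8$. For the left, all probabilities are at least $1/(|A|e^\beta)$, so

$$\big(\sqrt{p_b}-\sqrt{p'_b}\big)^2\ge\frac{\ln^2(p_b/p'_b)}{4|A|e^\beta}.$$

The vector $\ln(p/p')$ has span $\operatorname{sp}(v-v')$, so its squared norm is at least $\operatorname{sp}(v-v')^2/2$. Summing over $b$ and halving proves the claim.

The range test lets us apply (6) at every visited context. Together with $\mathsf S(\vartheta)\le6B_2$, this gives (4). ∎

## C Step 4: The Bound Within a Phase

*Proof of Lemma 4.5.* For $t$ in the phase, put

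$$u_t=w_t\mathbf 1[t\text{ is unknown}]+\mathbf 1[\text{the phase ends at }t].$$

Put $u_t=0$ after the phase, and let $U_t=\sum_{i\ge0}\gamma^iu_{t+i}$. The $u_t$ sum to at most $\Lambda+2$. So the sum of $U_t$ over the phase is at most $\Gamma(\Lambda+2)$.

Fix $t$ in the phase. Compare the actual remainder of the meta-episode with the process that follows $P_{\theta_{\hat s}}(\cdot\mid\hat s,\pi_{\hat s})$ at every $\hat s$. Since $\theta^*\in\mathcal C$, we have $\bar V\ge V^*$. The comparison process therefore has value at least $V^*(\hat s_t)-\varepsilon/4$.

While the phase lasts, the two kernels at step $t+i$ are within $w_{t+i}\le w_0+u_{t+i}$. Once it has ended, the sum of the $u$'s is already at least 1. By Lemma 3.1, the expected rewards of the two processes at step $t+k$ differ by at most

$$6\Big(\sum_{i\le k}(w_0+\mathbb E_tu_{t+i})\Big)^{1/2}.$$

Multiply by $\gamma^k$, sum over $k$ and apply Cauchy–Schwarz. This gives

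$$V^*(\hat s_t)-V^{\mathcal A_t}(\hat s_t)\le\frac\varepsilon4+6\Gamma\sqrt{\Gamma w_0+\mathbb E_tU_t}.$$

If $\mathbb E_tU_t\le\Gamma w_0$, the right side is at most $\varepsilon$. So every bad step has $\mathbb E_tU_t>\Gamma w_0$.

Consequently, from any stopping time in the phase, the expected number of bad steps left in the phase is at most $(\Lambda+2)/w_0$. By Markov's inequality, another $\lceil3(\Lambda+2)/w_0\rceil$ bad steps occur with conditional probability at most $1/3$. Whether a step is bad is determined at its start, so we can apply this bound $\iota$ times in succession. ∎

*Proof of Lemma 4.6.* Put $Y_t=\min\{1,\sup_{\theta\in\mathcal C}\Sigma_t(\theta)\}$. Comparing both laws in the definition of $w_t$ with $P_{\theta^*}$ and using Lemma 3.1 gives $w_t\le72\,\mathbb E_tY_t$.

Since $Y_t\in[0,1]$, we have $\mathbb E_te^{-Y_t}\le e^{-\mathbb E_tY_t/2}$. Hence $\exp\sum_t(w_t/144-Y_t)$, with the sum running over the unknown steps of the phase, is a supermartingale.

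If the phase ends without being informative, then $\sum_tY_t\le1$ and $\sum_tw_t\ge\Lambda$. The supermartingale then reaches $e^\iota$, and Ville's inequality finishes the proof. ∎

## D Step 5: The Bound on the Number of Phases

### D.1 Case I

*Proof of Lemma 4.7.* Action draws contribute nothing to $\Sigma_t$, because their laws are known. So in an informative phase, either some model in $\mathcal C$ mispredicts a reward or a table, or the state draws contribute at least $1/2$.

**Rewards.** A misprediction requires the first visit to some $x\in X$. This happens in at most $d$ phases.

**Tables.** Given the old table and the batch, the increment in (1) is a known linear function of $(\eta_j,\eta_jR^j)\in\mathbb R^{d+1}$. The vectors consistent with past updates form a nonempty affine space. A phase with a misprediction lowers its dimension. This accounts for at most $n(d+1)$ phases.

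**States.** Let $\nu(x)$ count the draws from row $x$ in unknown steps of earlier phases. Let $\nu'(x)$ count those in unknown steps of the current phase. Within the first $J$ phases, $\nu(x)+\nu'(x)\le m$. In particular, $\nu(x)\le N(x)$ at the start of the phase.

If the state draws contribute at least $1/2$, then (3) gives

$$\sum_x\frac{\nu'(x)}{1+\nu(x)}\ge\frac1{16B_1}.$$

The potential $\sum_x\ln(1+\nu(x))$ then rises by at least $\ln(1+1/(16B_1))\ge1/(32B_1)$. It never exceeds $(d+1)\ln(1+m)$. Adding the three counts gives $F_{\rm I}(J)$. ∎

### D.2 Case II

*Proof of Lemma 4.8.* Drop the superscript $\vartheta$ and put $\Delta_k=\|q_k-\tilde q_k\|_\infty$, so that $\Delta_1=0$. Note that $|g(v)-g(v')|\le\operatorname{sp}(v-v')$.

Let $s^+$ be a bootstrap state of batch $k$, and let $v,\tilde v,v^*$ be the vectors $q_k(s^+,\cdot)$, $\tilde q_k(s^+,\cdot)$, $q_k^*(s^+,\cdot)$. The difference between the two bootstrap terms can be written in two ways:

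$$[v(0)-\tilde v(0)]+[g(v)-g(v^*)]=[\max v-\max\tilde v]+[g(\tilde v)-g(v^*)].$$

The state $s^+$ belongs to batch $k$, so this difference is at most $\Delta_k+\min\{E_k,\tilde E_k\}$ in absolute value. Update (1) is a convex combination, and therefore

$$\Delta_{k+1}\le\Delta_k+\min\{E_k,\tilde E_k\}.$$

Both inequalities of the lemma now follow from $|E_k-\tilde E_k|\le2\Delta_k$.

The terms $g(q_k^*(s^+,\cdot))$ do not depend on $\vartheta$. By induction, each entry of $\tilde q_k$ is a polynomial in $\eta$ of degree less than $k$, with coefficients affine in $(\rho,q_1)$. For $k\le h$, such functions lie in a space of dimension $h(1+d+|S||A|)\le3hd$.

Finally, $\rho$ and $g(q_k^*(s^+,\cdot))$ take values in $[0,\beta]$. So $0\le\tilde q_k\le(2k-1)\beta$, and (5) is bounded by $2h\beta$. ∎

The next lemma is the elliptical potential argument [1], written in a barycentric spanner [4].

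**Lemma D.1.** *Let $f_1,\dots,f_N:\Theta\to[-C,C]$ span a space of dimension at most $p$, and split the indices into consecutive blocks. Suppose that for each $i$, a point $\vartheta_i$ satisfies $\sum_{i'}f_{i'}(\vartheta_i)^2\le B$, where $i'$ ranges over the blocks before that of $i$. For $0<\alpha\le1$, the number of blocks with $\sum_{i\in\text{block}}f_i(\vartheta_i)^2\ge\alpha$ is at most*

$$2(B+1)\,p\ln(1+NpC^2)/\alpha.$$

*Proof.* We may assume that the dimension is exactly $p\ge1$. Choose $p$ of the functions whose determinant, in fixed coordinates, has the largest absolute value. Collect them in a vector $\psi(\vartheta)$. By Cramer's rule, $f_i=\langle a_i,\psi\rangle$ with $\|a_i\|_\infty\le1$.

At the start of a block, put $G=I/(pC^2)+\sum a_{i'}a_{i'}^\top$, summing over earlier blocks. For $i$ in the current block, $\psi(\vartheta_i)^\top G\psi(\vartheta_i)\le B+1$. By Cauchy–Schwarz,

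$$f_i(\vartheta_i)^2\le(B+1)\,a_i^\top G^{-1}a_i.$$

A block multiplies $\det G$ by at least $1+\sum_ia_i^\top G^{-1}a_i$. Each block being counted therefore raises $\ln\det G$ by at least $\alpha/(2(B+1))$. By the trace bound on the determinant, the total rise is at most $p\ln(1+NpC^2)$. ∎

*Proof of Lemma 4.9.* Phases with a mispredicted reward, or in which state draws contribute at least $1/2$, are counted as in Lemma 4.7. In every other informative phase, the actions of some opponent contribute at least $1/(2n)$. Fix an opponent. We count the phases in which its actions do so.

Index by $i$ the unknown steps of the informative phases among the first $J$, and take these phases as blocks. There are at most $m$ such steps. Let $\vartheta_i$ be this opponent's parameter in the model chosen for step $i$. Let $k_i$ be the position of step $i$ in its meta-episode.

Within that meta-episode, choose $f_i$ of the form (5), with $k\le k_i$ and $s$ in batch $k$, so that

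$$f_i(\vartheta_i)=\max_{k\le k_i}\tilde E_k(\vartheta_i).$$

By Lemma 4.8, $E_{k_i}(\vartheta_i)\le2hf_i(\vartheta_i)$. By (6), the opponent's actions at step $i$ contribute at most $Lh^2f_i(\vartheta_i)^2/4$. Every phase being counted therefore has

$$\sum_if_i(\vartheta_i)^2\ge\alpha:=\frac{2}{nLh^2}.$$

For any $\vartheta$, the other inequality of Lemma 4.8 gives

$$f_i(\vartheta)^2\le4h\sum_{k\le k_i}E_k(\vartheta)^2\le4h\sum_ce_c(\vartheta)^2,$$

where $c$ ranges over the contexts visited in that meta-episode up to and including step $i$.

Sum this inequality over all indices $i$ that precede a given phase. A context $c$ appears at most $m$ times in total, and at most $h$ times for each meta-episode that visited it. It thus appears at most $hN(c)$ times, with $N(c)$ taken at the start of the phase. If $\vartheta$ comes from that phase's confidence set, (4) yields

$$\sum_{i\text{ earlier}}f_i(\vartheta)^2\le4h^2\sum_cN(c)e_c(\vartheta)^2\le B.$$

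Apply Lemma D.1 with $p=3hd$ and $C=2h\beta$, and sum over opponents. ∎

## E Lower Bounds

### E.1 Case I: Proof of Theorem 5.1

**The game.** Put

$$M=\left\lfloor\frac{|S|-|A|-17}{7}\right\rfloor\ge\frac{|S|}{14},\qquad H=2M+14,\qquad g=\lceil\Gamma\rceil,\qquad\Delta=\frac{2^{15}\varepsilon}{\Gamma}\le\frac12.$$

The only unknowns are signs $z_{k,\mathbf a,l}\in\{\pm1\}$, for $k,l\in[M]$ and $\mathbf a\in A^n$. All opponents have learning rate 1 and act greedily, breaking ties towards the smallest action.

Call agent 2 the *router*. Episodes start at $o$. In the table below, $i\in\{0,1\}$, and "0" and "else" refer to the router's action.

| State | Level | Next state |
|---|---|---|
| $o$ | 4 | 0: a uniform $D_i$ with probability $1/g$, otherwise *idle*; else: $o'$ |
| *idle* | 4 | $\bot$ |
| $o'$ | 4 | 0: a uniform $D_i$; else: $u$ |
| $D_i$ | 3 | 0: $c_{i,1}$; else: $G_i$ |
| $c_{i,k}$ | 2 | 0: $s_{i,k}$; else: $c_{i,k+1}$, or $\bot$ if $k=M$ |
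| $s_{i,k}$ | 2 | see below |
| $e_a$, $a\in A$ | 2 | 0: *win*; else: $\bot$ |
| $y_{l,\pm}$ | 2 | $G_0$ if the shaper plays 0, otherwise $G_1$ |
| $G_i$ | 2 | 0: $\bot$; else: *win* |
| $u$ | 2 | 0: *win*; else: $\bot$ |
| *win* | 1 | a chain of $M+7$ paying states, then $\bot$ |

Under joint action $\mathbf a$, the state $s_{i,k}$ moves to $e_{a^1}$ with probability $1/2$. It moves to $y_{l,\pm}$ with probability

$$\frac{1\pm(-1)^i\Delta z_{k,\mathbf a,l}}{4M}.$$

The paying states and the absorbing state $\bot$ have level 0. There are $7M+|A|+17$ states, and we pad with unreachable ones. The shaper earns $1/H$ in each paying state and nothing elsewhere. Any visit to *win* occurs by step $M+7$, so each visit pays exactly $1/2$.

Call $o,o',D_i,G_i$ *switches*. Measure the router's rewards and table in units of $1/(4H)$. Its reward is 0 for action 0 at a switch. Otherwise its reward is the drop in level, which is determined by the state and joint action. Agents $j\ge3$ earn $1/H$ at the states $s_{i,k}$ and 0 elsewhere.

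**Initial tables.** Each meta-episode draws an independent uniform *task* $(k,\mathbf a)\in[M]\times A^n$. The router's entries are 0, apart from the following, which equal the level of the state:

- actions 0 and 1 at the switches and at $u$;
- action 0 at $c_{i,k}$, and action 1 at the other states $c_{i,k'}$;
- action $a^2$ at all states $s_{i,k'}$;
- action 0 at $e_{a^1}$, and action 1 at the other states $e_a$;
- action 0 at *idle* and at all $y_{l,\pm}$.

Agent $j\ge3$ has value $1/H$ for action $a^j$ at all states $s_{i,k'}$, and 0 elsewhere. Its entries at these states never change, so it always plays $a^j$ there.

**Dynamics.** The following description comes directly from (1). While episodes pass through *idle*, the router's table does not change. We call this *waiting*.

Any other use of action 0 at a switch lowers that entry, so the router next plays 1 there. Thus the first episode to reach a $D_i$, called *round 1*, is followed by *round 2*, which begins $o,o',D_{i'}$ with a fresh uniform $i'$. Apart from switches, round 1 can only lower $Q^2(e_{a^1},0)$ from 2 to 1 and raise $Q^2(\textit{win},0)$ from 0 to 1. Neither change affects a greedy action.

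All later episodes begin $o,o',u$. The first of them reaches *win* and sets

$$Q^2(u,0)=1+\max_bQ^2(\textit{win},b).$$

If one of the two rounds reached *win*, this equals 2, and every later episode reaches *win*. Otherwise it equals 1, which is less than $Q^2(u,1)=2$, and no later episode does.

**The cost of a poor policy.** In the rest of the proof, $t$ is the position in a meta-episode. Suppose round 1 occurs at $t<2g$, and put

$$U=\gamma+\sum_{j=3}^{h-t}\gamma^j\ge\gamma^2\Gamma(1-\gamma^g)\ge\Gamma/7.$$

Consider twice the discounted return from $t$, minus the constant $\gamma^2$. If round 1 passes through $D_i$, the optimal conditional expectation of this quantity is as follows.

| Outcome of round 1 | Best chance that some round wins | Value |
|---|---|---|
| reaches $e_{a^1}$ | 1 | a constant $\ge U$ |
| reaches another $e_a$ | $1/4$ | $U/4$ |
| reaches $G_i$ | 1 | $U$ |
| reaches $G_{1-i}$ | $1/2$ | $U/2$ |

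To check this, note that round 2 goes from $D_i$ straight to $G_i$ with probability $1/2$. Otherwise it reaches $s_{1-i,k}$. From there the shaper can win the $e$-branch by playing $a^1$. It can win the $y$-branch exactly when some $G_j$ has already been visited.

For a policy $\pi$, put

$$\xi_l=\pi(0\mid y_{l,+})-\pi(0\mid y_{l,-}),\qquad\operatorname{err}(\pi)=\frac1M\sum_l(1-z_{k,\mathbf a,l}\,\xi_l)\in[0,2].$$

Playing an action other than $a^1$ at $s_{i,k}$ loses at least $3U/8$ through the $e$-branch and gains at most $U/4$ through the $y$-branch. So it never helps. With action $a^1$, the $y$-branch leads to $G_i$ with probability $\frac12+\frac\Delta2(1-\operatorname{err}(\pi))$, averaged over $i$. Some deterministic policy has $\operatorname{err}=0$.

Round 1 starts with probability $1/g$. So at a waiting meta-state with $t<2g$, playing $\pi$ and continuing optimally loses at least

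$$\frac1g\cdot\frac{U\Delta}{16}\operatorname{err}(\pi)\ge\frac{\Gamma\Delta}{112g}\operatorname{err}(\pi).\tag{7}$$

**Information.** We use Assouad's method. Draw $z$ uniformly, and consider the first $N=\lfloor M^2|A|^n/(8\Delta^2)\rfloor\ge2$ meta-episodes.

Flipping $z_{k,\mathbf a,l}$ changes only the two rows $(s_{i,k},\mathbf a)$. Each visit to such a row contributes KL divergence

$$\frac\Delta{2M}\ln\frac{1+\Delta}{1-\Delta}\le\frac{2\Delta^2}M.$$

A meta-episode makes at most two visits to states of the form $s_{i,k}$. Averaged over $z$ and the flipped coordinate, the KL divergence between the laws of up to $N$ meta-episodes is therefore at most $4N\Delta^2/(M^2|A|^n)\le1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$.

Fix one of these meta-episodes. Let $W_t$ be the event that it is still waiting at the start of position $t$, and let $\pi_t$ be the policy chosen there. The task and $W_t$ are independent of each other, of $z$ and of the earlier data. Waiting reveals nothing about $z$.

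Pairing sign vectors that differ in one coordinate therefore bounds the average of $\mathbb E[z_{k,\mathbf a,l}\,\xi_l\mid W_t]$ by the average total variation distance. Hence $\mathbb E[\operatorname{err}(\pi_t)\mid W_t]\ge1/2$. Also, $\Pr(W_t)\ge(1-1/g)^{2g}\ge1/16$ for $t<2g$.

**Counting bad steps.** For $t\le g$, put

$$Y_t=\frac1g\sum_{t'=t}^{t+g-1}\mathbb E_t\big[\mathbf 1_{W_{t'}}\operatorname{err}(\pi_{t'})\big]\in[0,2].$$

Then $\mathbb EY_t\ge1/32$, so $\Pr(Y_t>1/64)\ge1/128$.

The gap $V^*(\hat s_t)-V^{\mathcal A_t}(\hat s_t)$ is the expected discounted sum of the nonnegative one-step losses. Since $\gamma^{g-1}\ge1/4$, inequality (7) shows that this gap is at least $\Gamma\Delta Y_t/448$. This exceeds $\varepsilon$ when $Y_t>1/64$.

So for some fixed $z$, the expected number of bad steps among these $Ng$ steps is at least $Ng/128$. That number is then at least $Ng/256$ with probability at least $1/256$. Finally, $Ng=\Omega(|S|^2|A|^n\Gamma^3/\varepsilon^2)$. ∎

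### E.2 Case II: Proof of Theorem 5.2

**The game.** Take $H=2M+1$, $h=M+2$, $\Gamma=4(M+1)$, learning rate 1 and inverse temperature $M$. At the start state $o$, the opponent's action 0 leads to a path $c_1,\dots,c_{2M}$. Its action 1 leads to a path $p_1,\dots,p_{2M}$.

Measure rewards and tables in units of $1/H$. The shaper earns 1 at each $p_i$ and nothing elsewhere. For a hidden $z\in\{0,1\}^M$, the opponent's rewards and initial table are as follows.

| State | Reward | $Q(\cdot,0)$ | $Q(\cdot,1)$ |
|---|---|---|---|
| $o$ | 0 | $3M/2$ | $5M/4$ |
| $c_i$, $i\le M$ | $\mathbf 1[a^1\ne z_i]$ | $M+(M-i+1)/2$ | 0 |
| $c_i$, $i>M$ | 1 | $2M-i+1$ | $2M-i+1$ |
| $p_i$ | $5/8$ | $\frac58(2M-i+1)$ | $\frac58(2M-i+1)$ |

Each entry is always between 0 and the number of remaining steps, so Assumption 4.3 holds.

Call a meta-step *regular* if the opponent plays 0 at all of $o,c_1,\dots,c_M$. A regular step pays the shaper nothing. Let $a_{t,i}$ be the shaper's action at $c_i$ at position $t$. If all positions before $t$ are regular, induction on (1) gives

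$$Q_t(c_i,0)\ge M,\quad Q_t(c_i,1)=0\quad(i\le M),\qquad Q_t(o,0)=M+\sum_{i=1}^M\chi_i.$$

Here $\chi_i=\mathbf 1[a_{t-1-i,\,i}\ne z_i]$ for $i\le t-2$, and $\chi_i=1/2$ otherwise. Since $M/H\ge1/3$, the opponent then plays 1 at a given $c_i$ with $i\le M$ with probability at most $e^{-M/3}$.

**The optimal value.** Let the shaper always play $z_i$ at $c_i$. If the first $M+1$ steps are regular, then $Q_{M+2}(o,0)=M$. The opponent then plays 1 at $o$ with probability at least $1-e^{-M/12}$.

So some episode follows the $p$-path with probability at least $1-M(M+1)e^{-M/3}-e^{-M/12}$. That episode gives meta-reward at least $2/3$, and $\gamma^{M+1}\ge3/4$. For large $M$, the optimal value at the start of a meta-episode exceeds $3/8$.

**The algorithm's value.** Draw $z$ uniformly. Couple the real process with one in which every step is forced to be regular, so that the two agree until the first irregular step.

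In the forced process, the shaper's actions are independent of $z$. Given these actions, the $\chi_i$ are independent with mean $1/2$. By Hoeffding's inequality, $\sum_i\chi_i\ge3M/8$ except with probability $e^{-M/32}$. When this holds, $Q_t(o,0)-Q_t(o,1)\ge M/8$, and the opponent would play 1 at $o$ with probability at most $e^{-M/24}$.

Put $N=\lfloor e^{M/40}\rfloor$. The probability of any irregular step in the first $N$ meta-episodes is at most

$$\zeta=Nh\big(e^{-M/32}+e^{-M/24}+Me^{-M/3}\big),$$

and $h\zeta\to0$ as $M\to\infty$.

At the start of each of these meta-episodes, $\mathbb E V^{\mathcal A_t}(\hat s_t)\le h\zeta$. That step is therefore $\frac14$-bad except with probability $8h\zeta$. By Markov's inequality, at least $N/2$ of these steps are bad with probability at least $1-16h\zeta$, which exceeds $1/2$ for large $M$. The same bound then holds for some fixed $z$.

Every bound above on the probability of a lower-valued action also holds for a greedy opponent, for which that probability is zero. This proves the last assertion of the theorem. ∎
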